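\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\EX}{\mathbb{E}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bz}{\mathbf{0}}

\begin{document}

\title{A short proof of the ergodicity criterion for open networks of infinite server queues with homogeneous batch Poisson arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
In this paper, we give an elementary proof of a theorem of Mehra and Taylor. An open network of infinite server queues, started empty and fed by independent and identically distributed multivariate batches at the points of a homogeneous Poisson process, has a limiting occupancy distribution exactly when the time for which a batch occupies the network has finite mean. We show that the probability of any state, divided by the probability of the empty state, is non-decreasing in time. One application of monotone convergence then yields both the limit and its total mass, with no generating function and no stationary construction. When the limit exists, the same inequality determines the total variation distance to it, up to a factor that does not depend on time.

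\section{Introduction}

The study of infinite server queues with batch Poisson input goes back at least to Shanbhag \cite{shanbhag} and Brown and Ross \cite{brown}, while networks with single arrivals were treated by Harrison and Lemoine \cite{harrison} and Massey and Whitt \cite{massey}. Although nobody waits in such a system, large batches can make it unstable. For exponential service times, Cong \cite{cong} and Yajima, Phung-Duc and Masuyama \cite{ypm} showed that stability amounts to a finite logarithmic moment of the batch size.

Mehra and Taylor \cite{mt} considered networks with multivariate batches and general service times. Their main result, Theorem 4.1 of \cite{mt}, states that with a constant arrival rate the network is ergodic if and only if $\EX[W]<\infty$, where $W$ is the time for which a batch has at least one customer in the network. Toyoizumi \cite{toyoizumi} had obtained this criterion for a single queue. It also appears for branching processes with immigration in Pakes and Kaplan \cite{pakes}, and for more general processes with renewal immigration in Example 4.1 of Iksanov, Marynych and Meiners \cite{imm}. Batch arrival infinite server queues are also the subject of the thesis of Yajima \cite{yajima}, whose proofs we have not examined.

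The proofs of the criterion known to us follow one of two routes. The analytic route derives the probability generating function (PGF) at time $t$, passes from convergence of PGFs to convergence of probabilities, and then takes a second limit, $z\uparrow1$, to check that no mass has been lost. It is taken in Theorem 3 of \cite{toyoizumi} and in \cite{mt}, where the middle step uses the theorems of Montel and Weierstrass in several complex variables. The pathwise route, in the spirit of Loynes \cite{loynes}, extends the arrivals into the infinite past, writes the occupancy as a possibly divergent random series, decides whether this series is finite almost surely, and identifies its law with the limit of the transient laws. It is carried out in \cite{imm}. Its shortest form is the Borel--Cantelli argument for finiteness in Appendix A of \cite{toyoizumi}, with the converse indicated in Remark 1 of that paper.

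Here, we work directly with the transient state probabilities $p_t(\bn)$ of the initially empty network. The ratios $p_t(\bn)/p_t(\bz)$ are non-decreasing in $t$, and their sum is $1/p_t(\bz)$, which increases to $e^{\lambda\EX[W]}$ when the arrival rate is $\lambda$. Both earlier routes build a limiting object and then need a separate argument to show that it is proper. In ours, the total mass is known at every finite time, and monotone convergence carries it to the limit. The price is that we use the independent increments of the Poisson process, whereas the pathwise route also handles other arrival streams.

We describe the model in Section \ref{sec:model}. The whole argument consists of the proofs of Theorems \ref{thm:ratio} and \ref{thm:ergodic}, and uses no result from the papers above. We then deduce two-sided bounds on the rate of convergence in the ergodic case (Corollary \ref{cor:rate}). We also check that, when customers do not return after leaving and $W$ is not almost surely zero, the same criterion governs positive recurrence (Corollary \ref{cor:recurrence}).

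Two ideas are borrowed. The first is to count batches instead of customers, as with the `super-customers' of \cite{toyoizumi}; the Poisson law of this count is the classical one for the $\text{M}/\text{G}/\infty$ queue \cite{takacs}. The second is to normalise by the probability of the lowest state, as in the monotone ratio lemma for Galton--Watson processes of Papangelou \cite{papangelou}; see also Chapter I of \cite{athreya}, and \cite{imomov} for ratio limits with immigration. We are not aware of an earlier use of this normalisation to prove the present criterion.

\section{Model structure} \label{sec:model}

We take the model of \cite{mt} with a constant arrival rate, which is the setting of its ergodicity theorem. There are $J$ infinite server queues, all empty at time $0$, and the following assumptions hold.
\begin{itemize}
    \item Batches arrive at the points $T_1<T_2<\cdots$ of a Poisson process of rate $\lambda\in(0,\infty)$.
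    \item A batch brings $S_j$ customers to queue $j$. The vector $\mathbf{S}=(S_1,\dots,S_J)$ has an arbitrary distribution on $\mathbb{Z}_+^J=\{0,1,2,\dots\}^J$, with PGF $G_{\mathbf{S}}$. No moment condition is imposed.
    \item Given $\mathbf{S}$, the customers follow independent routes, which are jointly measurable processes. A customer who entered at queue $j$ is in queue $k$ at age $u$ with probability $q^j_k(u)$, and so is somewhere in the network with probability $Q_j(u)=\sum_k q^j_k(u)$.
    \item The batches, together with their routes, are independent and identically distributed (i.i.d.), and independent of the arrival times.
\end{itemize}

Let $\bC_i(u)\in\mathbb{Z}_+^J$ list the numbers of customers that batch $i$ has in the $J$ queues at age $u$, and let $\bC$ be a generic copy of the process $\bC_i$. The occupancy of the network at time $t$ is
\begin{align*}
    \bN(t)=\sum_{i:\,T_i\le t}\bC_i(t-T_i).
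\end{align*}
For $\bn\in\mathbb{Z}_+^J$, we write $p_t(\bn)=P(\bN(t)=\bn)$ and $|\bn|=n_1+\dots+n_J$.

\section{Monotonicity in the transient queue length distribution}

Call batch $i$ \emph{present} at time $t$ if $T_i\le t$ and $\bC_i(t-T_i)\neq\bz$, and let $K(t)$ be the number of batches present. Then $K(t)\le|\bN(t)|$, and $K(t)=0$ exactly when $\bN(t)=\bz$. Set
\begin{align*}
    m(t)=\lambda\int_0^t P(\bC(u)\neq\bz)\,du.
\end{align*}

\begin{theorem}[Monotone ratios] \label{thm:ratio}
For the network of Section \ref{sec:model},
\begin{itemize}
    \item[(a)] $K(t)$ is Poisson with mean $m(t)$, so that $p_t(\bz)=e^{-m(t)}>0$;
    \item[(b)] for each $\bn\in\mathbb{Z}_+^J$, the ratio $p_t(\bn)/p_t(\bz)$ is non-decreasing in $t$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The case $t=0$ is trivial. For $t>0$, given that $a$ batches arrive in $(0,t]$, their ages at time $t$, taken in random order, are independent and uniform on $[0,t)$. Each batch is therefore present independently with probability $\theta=m(t)/(\lambda t)$, and
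\begin{align*}
    P(K(t)=b)=\sum_{a\ge b}e^{-\lambda t}\frac{(\lambda t)^a}{a!}\binom{a}{b}\theta^b(1-\theta)^{a-b}=e^{-m(t)}\frac{m(t)^b}{b!}.
\end{align*}

(b) For $s,t\ge0$, write $\bN(s+t)=\mathbf{A}+\mathbf{B}$, where $\mathbf{A}$ comes from the arrivals in $(0,s]$ and $\mathbf{B}$ from those in $(s,s+t]$. Since Poisson increments are independent and stationary, $\mathbf{B}$ is independent of $\mathbf{A}$ and distributed as $\bN(t)$. Both vectors have non-negative components, so
\begin{align*}
    p_{s+t}(\bn)\ge P(\mathbf{A}=\bz)\,p_t(\bn)
    \qquad\text{and}\qquad
    p_{s+t}(\bz)=P(\mathbf{A}=\bz)\,p_t(\bz).
\end{align*}
Dividing the inequality by the equality, whose sides are positive by (a), gives the claim.
\end{proof}

\section{A necessary and sufficient condition for ergodicity}

As in the proof given in \cite{mt}, we call the network \emph{ergodic} if $\bN(t)$ has a proper limiting distribution: $p_t(\bn)\to\pi(\bn)$ for every $\bn$ as $t\to\infty$, with $\sum_{\bn}\pi(\bn)=1$. The necessity argument in \cite{mt} also takes ergodicity to entail $\pi(\bz)>0$. We obtain this as a conclusion, so the theorem below holds under either reading.

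The occupancy time $W$ of a batch is the Lebesgue measure of $\{u\ge0:\bC(u)\neq\bz\}$. By Tonelli's theorem and conditioning on $\mathbf{S}$,
\begin{align}
    \EX[W]=\int_0^\infty P(\bC(u)\neq\bz)\,du
    =\int_0^\infty\Big[1-G_{\mathbf{S}}\big(1-Q_1(u),\dots,1-Q_J(u)\big)\Big]du, \label{eq:W}
\end{align}
in agreement with Equation (7) of \cite{mt}. In particular, $m(t)\uparrow\lambda\EX[W]$.

\begin{theorem}[The criterion of Mehra and Taylor] \label{thm:ergodic}
The network of Section \ref{sec:model} is ergodic exactly when $\EX[W]<\infty$. In that case $\pi(\bz)=e^{-\lambda\EX[W]}$. Otherwise, $|\bN(t)|\to\infty$ in probability.
\end{theorem}

\begin{proof}
Suppose $\EX[W]<\infty$. By Theorem \ref{thm:ratio}(b), $p_t(\bn)/p_t(\bz)$ increases to a limit $r(\bn)$, and by monotone convergence
\begin{align*}
    \sum_{\bn}r(\bn)=\lim_{t\to\infty}\sum_{\bn}\frac{p_t(\bn)}{p_t(\bz)}=\lim_{t\to\infty}\frac{1}{p_t(\bz)}=e^{\lambda\EX[W]}<\infty.
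\end{align*}
Hence $p_t(\bn)\to\pi(\bn):=e^{-\lambda\EX[W]}r(\bn)$, and these limits sum to one. The value of $\pi(\bz)$ follows from $r(\bz)=1$.

Suppose $\EX[W]=\infty$. Then $m(t)\to\infty$, so for every integer $L\ge0$
\begin{align*}
    P(|\bN(t)|\le L)\le P(K(t)\le L)=e^{-m(t)}\sum_{b=0}^L\frac{m(t)^b}{b!}\to0.
\end{align*}
Thus $p_t(\bn)\to0$ for every $\bn$, and the network is not ergodic.
\end{proof}

This completes the proof of the criterion. Independence of customers within a batch was used only for the last expression in Equation (\ref{eq:W}). Theorems \ref{thm:ratio} and \ref{thm:ergodic} therefore hold for any i.i.d.\ jointly measurable processes $\bC_i$ with values in $\mathbb{Z}_+^J$ that are independent of the arrival times.

The empty initial state can also be relaxed. Suppose that finitely many customers are present at time $0$, and that each of them almost surely leaves for good. The occupancy at time $t$ then differs from $\bN(t)$ with probability tending to zero, so Theorem \ref{thm:ergodic} holds with the same $\pi$.

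Because the ratios approach their limits from below, we also obtain the rate of convergence. Let $d(t)=\sup_{F\subseteq\mathbb{Z}_+^J}|p_t(F)-\pi(F)|$ be the total variation distance to the limit, for the network started empty.

\begin{corollary} \label{cor:rate}
Suppose $\EX[W]<\infty$, and set $\varepsilon(t)=\lambda\int_t^\infty P(\bC(u)\neq\bz)\,du$. Then for all $t\ge0$,
\begin{align*}
    e^{-\lambda\EX[W]}\,\varepsilon(t)\le d(t)\le\varepsilon(t).
\end{align*}
\end{corollary}

\begin{proof}
Since $\varepsilon(t)=\lambda\EX[W]-m(t)$, the inequality $r(\bn)\ge p_t(\bn)/p_t(\bz)$ reads $\pi(\bn)\ge e^{-\varepsilon(t)}p_t(\bn)$. Hence $p_t(F)-\pi(F)\le1-e^{-\varepsilon(t)}\le\varepsilon(t)$ for every $F$. Applying this to the complement of $F$ as well gives the upper bound. For the lower bound,
\[
    d(t)\ge p_t(\bz)-\pi(\bz)=e^{-\lambda\EX[W]}\big(e^{\varepsilon(t)}-1\big)\ge e^{-\lambda\EX[W]}\varepsilon(t). \qedhere
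\]
\end{proof}

For Markovian networks, ergodicity is often understood as positive recurrence \cite{ypm}. The criterion is the same in that sense, even for general service times. To see this, we apply the classical busy cycle calculation for the $\text{M}/\text{G}/\infty$ queue (see \cite{takacs}) to batches. Let $R\le\infty$ be the first time at which the network is empty after having been occupied.

\begin{corollary} \label{cor:recurrence}
Suppose each customer is in the network for a single interval of ages $[0,\sigma)$, with $\sigma\in[0,\infty]$ random, and that $\beta:=\lambda P(W>0)>0$. Then $\EX[R]=e^{\lambda\EX[W]}/\beta$, which is finite exactly when $\EX[W]<\infty$. In that case, the long-run fraction of time spent in each state $\bn$ is $\pi(\bn)$ almost surely.
\end{corollary}

\begin{proof}
Whenever the network empties, all earlier customers have left for good. By the strong Markov property of the marked arrival process, time therefore splits into i.i.d.\ cycles of lengths $R_1,R_2,\dots$ distributed as $R$, up to the first infinite cycle if there is one. The time $U_i$ for which the network is empty in cycle $i$ is exponential with mean $1/\beta$.

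If $P(R=\infty)>0$, some cycle is almost surely infinite, and the long-run fraction of time spent empty is $0$. Otherwise, for $t$ in cycle $k+1$, the fraction of $[0,t]$ spent empty lies between
\begin{align*}
    \frac{U_1+\dots+U_k}{R_1+\dots+R_{k+1}}
    \qquad\text{and}\qquad
    \frac{U_1+\dots+U_{k+1}}{R_1+\dots+R_k},
\end{align*}
and the strong law of large numbers applies. In both cases the fraction tends almost surely to $1/(\beta\EX[R])$, read as $0$ when $\EX[R]=\infty$. Its expectation $t^{-1}\int_0^t e^{-m(u)}du$ tends to $e^{-\lambda\EX[W]}$, and the two limits agree by bounded convergence.

When $\EX[W]<\infty$, let $U_i\le R_i$ instead be the time spent in state $\bn$ during cycle $i$. The same argument shows that the fraction of time spent in $\bn$ tends almost surely to a constant, equal to $\lim_{t\to\infty}t^{-1}\int_0^t p_u(\bn)\,du=\pi(\bn)$.
\end{proof}

\section{Conclusion}

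We have reproved the ergodicity criterion of Mehra and Taylor for networks of infinite server queues with homogeneous multivariate batch Poisson arrivals, using only basic properties of the Poisson process and monotone convergence. Theorem \ref{thm:ratio} shows that each state probability is non-decreasing relative to that of the empty state, and Theorem \ref{thm:ergodic} obtains the limiting distribution by summing these ratios. In the ergodic case, Corollary \ref{cor:rate} turns the same inequality into the exact order of convergence from the empty state.

\end{document}
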